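\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Real}{\mathbb{R}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Oscillators weakly coupled through an environment:\\
a short proof of the synchronization criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n\geq 2$ identical oscillators that act weakly on a
common environment. Without coupling, the environment is assumed to
have a linearly stable steady state, at which each oscillator has a
non-degenerate cycle. Katriel proved that a synchronized oscillation
then exists and found its period to first order. He also showed that,
for a stable cycle, synchronization is decided by the signs of the
coupling and of an explicit integral, provided that neither vanishes.
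We give a short, self-contained proof of his whole theorem. An exact
identity for the critical Floquet multiplier replaces the perturbation
calculation, and no second derivative of the vector field appears.
\end{abstract}

\section{Introduction}

The purpose of this note is to simplify the proof of Katriel's theorem
on oscillators weakly coupled through an environment
\cite[Theorem 4.1]{katriel}. The model is
\begin{equation}\label{full}
\dot{x}_k=f(x_k,y)\quad(1\leq k\leq n),\qquad
\dot{y}=g(y)+\frac{\beta}{n}\sum_{j=1}^n h(x_j,y),
\end{equation}
with $x_k\in\Real^d$, $y\in\Real^p$, and $f,g,h$ smooth. One may think
of $x_k$ as the chemical state of a cell and of $y$ as that of the
surrounding medium. A \textbf{synchronized oscillation} is a periodic
solution with $x_1=\cdots=x_n=x$. It amounts to a periodic solution of
the \textbf{single-oscillator system}
\begin{equation}\label{single}
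\dot{x}=f(x,y),\qquad \dot{y}=g(y)+\beta h(x,y).
\end{equation}

Suppose that for $\beta=0$ the environment rests at a stable steady
state and the oscillators follow a stable cycle. Their phase
differences are then neutral, and correspond to a Floquet multiplier
equal to $1$. The main difficulty is to find in which direction this
multiplier moves when $\beta\neq0$.

In \cite{katriel} this is done by rescaling time and differentiating
the Floquet eigenvalue problem with respect to $\beta$. The result
involves $f_{xx}$, $f_{xy}$ and the unknown deformation of the cycle.
These are eliminated by means of a twice differentiated form of
(\ref{single}) and a second solvability condition. The analogous
problem for a periodically forced cycle goes back to Malkin
\cite{malkin} and Loud \cite{loud}. Its simplified treatment by
Kamenskii, Makarenkov and Nistri also computes and then cancels second
derivatives, those of the period map
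\cite[Theorem 2 and Lemma 3]{kmn}. Another route is phase reduction,
whose justification rests on invariant manifolds and averaging
\cite[Chapter 9]{hi}. It has been used for slow media \cite{rubin} and
for active media \cite{orr}. Li \cite{li} finds the first-order
synchronization rate of a particular circadian model with a shared
pool, using the special form of its equations.

The proof below starts from the equation
\begin{equation}\label{velocity}
\ddot{x}=f_x(x,y)\dot{x}+f_y(x,y)\dot{y}.
\end{equation}
Small differences between oscillators obey $\dot{w}=f_x(x,y)w$. Thus
the velocity of the \emph{coupled} oscillation solves the equation for
the differences, up to the error $f_y\dot{y}$. Pairing it with an
adjoint solution gives an exact formula for the multiplier. Since
$\dot{y}$ is already of order $\beta$, every other factor in that
formula can be evaluated at $\beta=0$, and nothing is left to cancel.

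Testing an approximate eigenvector against an exact adjoint eigenvector
is a familiar device. Invariance under time translation also underlies
the cancellation in \cite{katriel}, and is used for scalar phase
oscillators in \cite{katriel0}. Our contribution is to use these ideas
before expanding in $\beta$. The other steps are Poincar\'e's
continuation argument, the symmetry reduction of \cite{katriel}, and the
usual adjoint computation of the period (compare \cite[Lemma 2]{kmn}).
They are not new, but we prove them too.

Section \ref{prelim} fixes the terminology. Section \ref{exact}
contains the symmetry reduction and the exact formula, both valid for
any $\beta$. Section \ref{weak} states and proves Katriel's theorem.
Section \ref{example} checks it on a solvable example, and section
\ref{discussion} comments on what else the proof gives.

\section{Floquet multipliers and the adjoint equation}
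\label{prelim}

The \textbf{monodromy matrix} $M$ of a $T$-periodic linear equation
$\dot{w}=a(t)w$ is the map $w(0)\mapsto w(T)$. Its eigenvalues, counted
with algebraic multiplicity, are the \textbf{multipliers}. For a
non-constant periodic solution of an autonomous system, these terms
refer to the linearized equation. The velocity is a periodic solution
of that equation, so $1$ is a multiplier. The solution is
\textbf{non-degenerate} if this multiplier is simple, and
\textbf{stable} if in addition all the others lie in the open unit
disk. It is \textbf{unstable} if some multiplier lies outside the
closed unit disk. These are the conventions of \cite{katriel}.

If $\dot{w}=a(t)w+F(t)$, and $\psi$ solves the \textbf{adjoint
equation} $\dot{\psi}=-a(t)^*\psi$, then
$\frac{d}{dt}\langle w,\psi\rangle=\langle F,\psi\rangle$. This gives
Lagrange's identity
\begin{equation}\label{lagrange}
\langle w(T),\psi(T)\rangle-\langle w(0),\psi(0)\rangle
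=\int_0^T\langle F,\psi\rangle\,dt.
\end{equation}
Taking $F=0$ and $w(0)$ arbitrary, we obtain
\begin{equation}\label{back}
\psi(0)=M^*\psi(T).
\end{equation}

Besides the implicit function theorem and the smooth dependence of
solutions on data and parameters, we need only two elementary facts
about real matrices.

\begin{enumerate}
\item[(L1)] Let $1$ be a simple eigenvalue of $B$, with eigenvector
$V$, and let $E$ be the range of $B-I$. Then the whole space is
$\Real V\oplus E$, and $B-I$ is invertible on $E$. The fixed vectors of
$B^*$ form the line $E^\perp$, which is therefore not orthogonal to
$V$.

\item[(L2)] The eigenvalues of a matrix depend continuously on it. In a
smooth family of real matrices, a simple real eigenvalue and a real
eigenvector for it can be continued locally as smooth real functions of
the parameter.
\end{enumerate}

\section{The multipliers of a synchronized oscillation}
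\label{exact}

Fix any $\beta$ and a non-constant $T$-periodic solution $(x(t),y(t))$
of (\ref{single}). In this section the derivatives of $f,g,h$ are
evaluated along this solution. Let $N$ be its monodromy matrix as a
solution of (\ref{single}), and let $M$ be the monodromy matrix of
\begin{equation}\label{trans}
\dot{w}=f_x w.
\end{equation}

\begin{theorem}\label{mult}
(a) The multipliers of the corresponding synchronized oscillation of
(\ref{full}) are the eigenvalues of $N$, together with $n-1$ copies of
the eigenvalues of $M$.

\noindent
(b) Let $M^*\ell=\mu\ell$, with $\mu\in\Real$ and $\ell\in\Real^d$. Let
$\psi$ solve $\dot{\psi}=-f_x^*\psi$ with $\psi(T)=\ell$. Then
\begin{equation}\label{key}
(1-\mu)\,\langle\dot{x}(0),\ell\rangle
=\int_0^T\langle f_y\dot{y},\psi\rangle\,dt.
\end{equation}
\end{theorem}

Part (a) is the content of \cite[Theorem 3.1]{katriel}: $N$ governs the
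mean motion and $M$ governs the differences between oscillators. Part
(b) relates the growth or decay of these differences to the motion of
the environment.

\begin{proof}[Proof of Theorem \ref{mult}]
(a) With $m=\frac1n\sum_j w_j$, the linearization of (\ref{full}) is
$$\dot{w}_k=f_xw_k+f_yz,\qquad \dot{z}=\beta h_xm+(g'+\beta h_y)z.$$
Take as coordinates $(m,z)$ and the differences $w_k-w_n$ for $k<n$.
The pair $(m,z)$ solves the linearization of (\ref{single}), and each
difference solves (\ref{trans}). The monodromy matrix is therefore
$\operatorname{diag}(N,M,\dots,M)$ in these coordinates.

(b) By (\ref{velocity}), we may apply (\ref{lagrange}) with $w=\dot{x}$
and $F=f_y\dot{y}$. Here $\dot{x}(T)=\dot{x}(0)$, $\psi(T)=\ell$, and
$\psi(0)=\mu\ell$ by (\ref{back}).
\end{proof}

\section{Synchronization under weak coupling}
\label{weak}

We now take $|\beta|$ small. The hypotheses concern only the uncoupled
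system.

\begin{assumption}\label{ass}
(i) There is a point $\bar{y}$ with $g(\bar{y})=0$ such that the
spectrum of $A=g'(\bar{y})$ lies in the open left half-plane.

\noindent
(ii) There is a non-degenerate periodic solution $\bar{x}(t)$ of
$\dot{x}=f(x,\bar{y})$, with period $T_0$.
\end{assumption}

Write
$$a(t)=f_x(\bar{x}(t),\bar{y}),\qquad b(t)=f_y(\bar{x}(t),\bar{y}).$$
For any solution of $\dot{q}=-a(t)^*q$, the product
$\langle\dot{\bar{x}},q\rangle$ is constant. By (\ref{back}) and (L1),
there is exactly one $T_0$-periodic solution $q$ with
\begin{equation}\label{norm}
\int_0^{T_0}\langle\dot{\bar{x}},q\rangle\,ds=1,
\quad\text{that is,}\quad
\langle\dot{\bar{x}}(0),q(0)\rangle=\frac{1}{T_0}.
\end{equation}
Define
\begin{align}
\rho&=\int_0^{T_0}\!\!\int_0^\infty
\big\langle b(s)e^{rA}h(\bar{x}(s-r),\bar{y}),\,q(s)\big\rangle\,dr\,ds,
\label{rho}\\
\sigma&=\int_0^{T_0}\!\!\int_0^\infty
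\big\langle b(s)e^{rA}h_x(\bar{x}(s-r),\bar{y})\dot{\bar{x}}(s-r),\,
q(s)\big\rangle\,dr\,ds.
\label{sigma}
\end{align}
Both integrals converge absolutely, since $e^{rA}$ decays
exponentially.

\begin{theorem}[Katriel]\label{main}
Under Assumption \ref{ass} there are $\beta_0>0$ and smooth functions
$T(\beta)>0$, $x(\beta,t)$, $y(\beta,t)$, defined for $|\beta|<\beta_0$
and $t\in\Real$, with
$$T(0)=T_0,\qquad x(0,t)=\bar{x}(t),\qquad y(0,t)=\bar{y},$$
such that the following hold for all $|\beta|<\beta_0$ and all
$n\geq2$.
\begin{enumerate}
\item[(i)] $x_1=\cdots=x_n=x(\beta,t)$, $y=y(\beta,t)$ is a
synchronized oscillation of (\ref{full}) with period $T(\beta)$.

\item[(ii)] $T(\beta)/T_0=1-\rho\beta+O(\beta^2)$ as $\beta\to0$.

\item[(iii)] If $\bar{x}$ is stable, then this oscillation is stable
when $\sigma\beta>0$ and unstable when $\sigma\beta<0$.

\item[(iv)] If $\bar{x}$ is unstable, then this oscillation is
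unstable.
\end{enumerate}
\end{theorem}

The condition $n\geq2$ is implicit in \cite{katriel}. It is used only
for the instability in (iii), which fails for a single oscillator.

\begin{proof}[Proof of Theorem \ref{main}]
We decrease $\beta_0$ finitely many times, never in a way that depends
on $n$.

\medskip\noindent\emph{Existence.}
Let $\varphi(t,X,\beta)$ be the flow of (\ref{single}), and put
$X_0=(\bar{x}(0),\bar{y})$. For $\beta=0$, the linearization of
(\ref{single}) along $(\bar{x},\bar{y})$ is $\dot{w}=aw+bz$,
$\dot{z}=Az$. Its monodromy matrix is
\begin{equation}\label{N0}
N_0=\begin{pmatrix}M_0&*\\0&e^{T_0A}\end{pmatrix},
\end{equation}
where $M_0$ is that of $\bar{x}$. The eigenvalues of $e^{T_0A}$ lie in
the open unit disk, so $1$ is a simple eigenvalue of $N_0$, with
eigenvector $V=(\dot{\bar{x}}(0),0)$. Let $E$ be the range of $N_0-I$,
and consider the equation
$$\varphi(T,X_0+\zeta,\beta)-X_0-\zeta=0,\qquad
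(T,\zeta)\in\Real\times E.$$
It holds at $(T,\zeta,\beta)=(T_0,0,0)$. The derivative of its left
side there with respect to $(T,\zeta)$ is
$(\tau,\xi)\mapsto\tau V+(N_0-I)\xi$, which is invertible by (L1). The
implicit function theorem gives a smooth solution
$(T(\beta),\zeta(\beta))$, and (i) holds with
$$(x(\beta,t),y(\beta,t))=\varphi(t,X_0+\zeta(\beta),\beta).$$
This solution is non-constant, because its initial velocity is close to
$V$.

\medskip\noindent\emph{The period.}
Put $u(t)=\partial_\beta x(0,t)$ and $v(t)=\partial_\beta y(0,t)$.
Differentiating (\ref{single}), and the $T(\beta)$-periodicity of
$(x,y)$, at $\beta=0$ gives
\begin{align}
\dot{u}&=au+bv, & u(t+T_0)&=u(t)-T'(0)\dot{\bar{x}}(t),\label{u}\\
\dot{v}&=Av+h(\bar{x},\bar{y}), & v(t+T_0)&=v(t).\label{v}
\end{align}
By (\ref{v}), $v$ is bounded and
$\frac{d}{dr}[e^{rA}v(t-r)]=-e^{rA}h(\bar{x}(t-r),\bar{y})$. Hence
$$v(t)=\int_0^\infty e^{rA}h(\bar{x}(t-r),\bar{y})\,dr.$$
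The decay of $e^{rA}$ permits differentiation under the integral sign,
so (\ref{rho}) and (\ref{sigma}) become
\begin{equation}\label{short}
\rho=\int_0^{T_0}\langle bv,q\rangle\,ds,\qquad
\sigma=\int_0^{T_0}\langle b\dot{v},q\rangle\,ds.
\end{equation}
Now apply (\ref{lagrange}) on $[0,T_0]$ with $w=u$, $F=bv$ and
$\psi=q$. By (\ref{u}) and (\ref{norm}) it reads $-T'(0)/T_0=\rho$,
which proves (ii).

\medskip\noindent\emph{Stability.}
Let $N_\beta$ and $M_\beta$ be the matrices of section \ref{exact} for
the solution just constructed. They depend smoothly on $\beta$, and at
$\beta=0$ they are the matrices in (\ref{N0}). If $\bar{x}$ is
unstable, then $N_0$ has an eigenvalue outside the closed unit disk. By
(L2) so does $N_\beta$, and Theorem \ref{mult}(a) gives (iv).

Suppose that $\bar{x}$ is stable. By (\ref{N0}) and (L2), $N_\beta$ has
$d+p-1$ eigenvalues in the open unit disk. Its remaining eigenvalue
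must be the multiplier $1$ given by the velocity. Likewise $M_\beta$
has $d-1$ eigenvalues in the open unit disk and one further real
eigenvalue $\mu(\beta)$, with $\mu(0)=1$. By Theorem \ref{mult}(a), it
remains only to locate $\mu(\beta)$.

By (L2), choose a smooth $\ell_\beta$ with
$M_\beta^*\ell_\beta=\mu(\beta)\ell_\beta$ and $\ell_0=q(0)$, and use it
in (\ref{key}). Uniformly on bounded time intervals,
$$\dot{y}=\beta\dot{v}+O(\beta^2),\qquad f_y=b+O(\beta),\qquad
\psi=q+O(\beta).$$
Also $T(\beta)=T_0+O(\beta)$. In view of (\ref{norm}) and
(\ref{short}), the identity (\ref{key}) becomes
$$(1-\mu(\beta))\Big(\frac1{T_0}+O(\beta)\Big)=\sigma\beta+O(\beta^2),$$
so that
\begin{equation}\label{mu}
\mu(\beta)=1-T_0\sigma\beta+O(\beta^2).
\end{equation}
For small $|\beta|$ we thus have $0<\mu(\beta)<1$ if $\sigma\beta>0$,
and $\mu(\beta)>1$ if $\sigma\beta<0$. This proves (iii).
\end{proof}

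\section{Application to a solvable $\lambda$--$\omega$ system}
\label{example}

The sign and the constant in (\ref{mu}) can be checked directly.
Identify $\Real^2$ with $\mathbb{C}$, let $d=p=2$, and take
$$f(x,y)=(1+i-|x|^2)x+y,\qquad g(y)=(i-1)y,\qquad h(x,y)=x.$$
The steady state is $0$, and the cycle $e^{it}$ is stable, with
$T_0=2\pi$. We find $q(t)=ie^{it}/(2\pi)$ and $v(t)=e^{it}$, so
(\ref{short}) gives $\rho=0$ and $\sigma=1$.

For $\beta>-1$, the system (\ref{single}) has the explicit solution
$x=\sqrt{1+\beta}\,e^{it}$, $y=\beta x$, whose period is $2\pi$. The
substitution $w=e^{it}(\xi+i\eta)$, with $\xi,\eta$ real, turns
(\ref{trans}) into
$$\dot{\xi}=-(2+3\beta)\xi,\qquad \dot{\eta}=-\beta\eta.$$
Hence $\mu(\beta)=e^{-2\pi\beta}$, in agreement with (\ref{mu}). In
particular, small positive coupling synchronizes when $\sigma>0$, as
Theorem 4.1 of \cite{katriel} says. The condition $\sigma<0$ in the
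closing discussion of its arXiv version is a misprint.

\section{Discussion}
\label{discussion}

The period and the stability criterion come from one computation. We
differentiate $\dot{x}=f(x,y)$ once and apply Lagrange's identity.
Differentiation in $\beta$ gives the period, and differentiation in $t$
gives the critical multiplier. This explains why the two integrals in
(\ref{short}) differ only by a time derivative on $v$.

Because the eigenvalue problem is never differentiated, the proof also
works when $f,g,h$ are only $C^1$. In that case $T,x,y$ are $C^1$, and
(\ref{velocity}), (\ref{u}) and (\ref{v}) still hold. The quantities
$M_\beta$, $N_\beta$, $\mu(\beta)$, $\ell_\beta$ and $\psi$ are
continuous in $\beta$. The function $\dot{y}=g(y)+\beta h(x,y)$ is $C^1$
in $(\beta,t)$. It vanishes at $\beta=0$, where its $\beta$-derivative is
$Av+h(\bar{x},\bar{y})=\dot{v}$. So $\dot{y}=\beta\dot{v}+o(\beta)$
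uniformly on bounded time intervals, and (\ref{key}) gives
$\mu(\beta)=1-T_0\sigma\beta+o(\beta)$. Theorem \ref{main} therefore
remains true, with a $C^1$ branch and with the remainder $o(\beta)$ in
(ii).

As in \cite{katriel}, the conclusions are local, and part (iii) makes no
assertion when $\sigma=0$. The identity (\ref{key}) still holds in that
case, but its right side would have to be examined beyond first order.

\end{document}
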